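# Heavy-tailed residuals of finite range Gibbs point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coeurjolly and Lavancier proved that the residuals of finite range Gibbs point processes are asymptotically normal when the innovations have three moments, and they derived $\chi^2$ goodness-of-fit tests. We study what happens without this moment condition, for stationary ergodic unmarked processes with a hereditary finite range energy and finite intensity. No mixing is assumed.

The Pearson innovations always satisfy a central limit theorem. We construct one model for which every other weight $\lambda^{-p}$, $0\le p\le1$, fails to do so at the usual scale, whatever the centering. For locally stable models and the classical weights, a second moment is necessary and sufficient.

We then consider pair potentials that behave like $\kappa\log(1/r)$ with $\kappa>d$, or like $r^{-q}$, at the origin, and whose point counts have all exponential moments. At every activity, the normalized inverse residuals converge to a stable law, of index $\alpha=1+d/\kappa$ and $\alpha=1$ respectively. The test statistic on $J$ quadrats converges to a law with mean $J-1$ and variance $\alpha(J-1)$, which is not a $\chi^2$ law. For $\alpha=1$, this last result needs a logarithmic rate in the law of large numbers for the counts.

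## 1 Introduction

Residuals for spatial point processes were defined by Baddeley, Turner, Møller and Hazelton (2005). They compare a weighted count of the points with its compensator, which is computed from the conditional intensity $\lambda$. The weights $1$, $\lambda^{-1/2}$ and $\lambda^{-1}$ give the raw, Pearson and inverse residuals. The inverse residuals go back to Stoyan and Grabarnik (1991). A residual evaluated at the true parameter is called an innovation.

Baddeley et al. (2005) and Baddeley, Møller and Pakes (2008) conjectured that residuals obey a law of large numbers and a central limit theorem. Coeurjolly and Lavancier (2013), cited below as CL, proved both for finite range models and obtained $\chi^2$ tests. Their argument uses conditional centering instead of mixing, as in Jensen and Künsch (1994) and Comets and Janžura (1998), so it applies in the presence of a phase transition. The method was extended to infinite range interactions by Coeurjolly and Lavancier (2017). Coeurjolly and Rubak (2013) studied the covariance of innovations, and Torrisi (2017) gave Stein bounds for them.

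The central limit theorem of CL requires a third moment, their assumption [N2]. This is a real restriction, because the Pearson and inverse weights are unbounded near a repulsive singularity. The formulas of Stoyan and Grabarnik (1991) and Baddeley et al. (2008) show that an inverse innovation can have infinite variance. The poor behaviour of the analogous particle deletion average is also familiar in molecular simulation (Kofke and Cummings, 1997). As far as we know, the asymptotic law in these cases has not been identified, and no necessary condition for asymptotic normality has been given.

We first show that the third moment can be lowered to a second moment, and no further. Sufficiency is essentially contained in Dedecker (1998). Our contribution is the converse, together with a model showing that the Pearson weight is the only power $\lambda^{-p}$, $0\le p\le 1$, that works for all finite range models.

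Our main result concerns the inverse innovations on a cube $\Lambda$, for a singular pair potential $u$. Under the assumptions of Section 3.2, they behave as follows.

| $u(r)$ as $r\to0$ | size of the fluctuations | limit law |
|---|---|---|
| $\kappa\log(1/r)$, $\kappa<d$, with $u\geq 0$ | $\lvert\Lambda\rvert^{1/2}$ | Gaussian |
| $d\log(1/r)$ | $(\lvert\Lambda\rvert\log\lvert\Lambda\rvert)^{1/2}$ | Gaussian |
| $\kappa\log(1/r)$, $\kappa>d$ | $\lvert\Lambda\rvert^{\kappa/(\kappa+d)}$ | stable, index $1+d/\kappa$ |
| $r^{-q}$ | $\lvert\Lambda\rvert(\log\lvert\Lambda\rvert)^{-1-d/q}$ | stable, index $1$, after centering |

In the last two cases we allow an estimated parameter, and we find the limit of the quadrat statistic of CL. In the last case, this limit requires a mild condition on the counts. For the truncated planar Lennard-Jones model, the inverse residual per unit area decays like $(\log|\Lambda|)^{-1/6}$. The error in the normal approximation of the Pearson innovation is at least of this order, up to a $\log\log$ factor.

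We obtain the stable laws from a Poisson limit for the large terms, which is a classical route (Davis and Hsing, 1995). For independent or Poisson points, stable limits of singular pair sums are due to Dabrowski, Dehling, Mikosch and Sharipov (2002) and to Decreusefond, Schulte and Thäle (2016). For Gibbs processes, the Poisson approximations of Last and Otto (2023) and Hirsch, Otto and Svane (2026) are quantitative and cover general functionals. However, they require local stability and a subcritical percolation condition, which exclude large activities and the Lennard-Jones potential. For close pairs, we need only the Georgii–Nguyen–Zessin formula and the ergodic theorem, so our results hold in every ergodic phase.

Section 2 fixes the notation. Section 3 states the asymptotic results, and Section 4 applies them to the quadrat test. Section 5 gives the examples. All proofs are in Section 6.

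## 2 Background on Gibbs point processes and their residuals

### 2.1 General notation

A configuration $\varphi$ is a locally finite subset of $\mathbb R^d$, $d\ge 1$, and $\varphi_\Lambda=\varphi\cap\Lambda$. The symbol $|\cdot|$ denotes the Euclidean norm, the cardinality or the volume. We write $B(x,r)$ for the closed ball, $v_d=|B(0,1)|$, $\Delta$ for the unit cube, and $\Lambda\oplus r$ for the closed $r$-neighbourhood of $\Lambda$. Constants $C$ may change from line to line.

The window is $\Lambda_n=[-L_n/2,L_n/2)^d$, where $L_n\to\infty$. It is divided into a fixed number $J\ge1$ of congruent cubes $\Lambda_{1,n},\dots,\Lambda_{J,n}$, called quadrats.

### 2.2 Gibbs point processes

We use the framework of CL, without marks. Let $V(x|\varphi)$ be the local energy and $\lambda(x,\varphi)=e^{-V(x|\varphi)}$. The following is assumed throughout.

**[Mod]** The energy is hereditary and translation invariant, and $V(x|\varphi)$ depends on $\varphi$ only through $\varphi_{B(x,D)}$, for some $D>0$. The law $P$ of $\Phi$ is a stationary ergodic Gibbs measure for this energy, with finite intensity $\rho=\mathbf E\lambda(0,\Phi)$.

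The model is *locally stable* if $\lambda$ is bounded. The Georgii–Nguyen–Zessin (GNZ) formula states that, for measurable $F\ge0$,
$$\mathbf E\sum_{x\in\Phi}F(x,\Phi\setminus x)=\mathbf E\int F(x,\Phi)\lambda(x,\Phi)\,dx. \tag{1}$$

### 2.3 Innovations and residuals

A test function is a measurable, translation invariant function $h(x,\varphi)$ of range $D$ such that $\mathbf E[|h(0,\Phi)|\lambda(0,\Phi)]<\infty$. For a bounded function $f$ with bounded support, the innovation is
$$I(f)(\varphi)=\int f(x)h(x,\varphi)\lambda(x,\varphi)\,dx-\sum_{x\in\varphi}f(x)h(x,\varphi\setminus x).$$
We put $I_\Lambda=I(\mathbf 1_\Lambda)$ and
$$A_\Lambda=\int_\Lambda|h(x,\varphi)|\lambda(x,\varphi)\,dx,\qquad W_\Lambda=\sum_{x\in\varphi_\Lambda}|h(x,\varphi\setminus x)|,\qquad M_\Lambda=A_\Lambda+W_\Lambda .$$
These are evaluated at $\Phi$ unless another argument is shown.

For $0\le p\le1$, let $h_p=\lambda^{-p}\mathbf 1\{\lambda>0\}$. The values $p=0$, $1/2$ and $1$ give the raw, Pearson and inverse innovations. In a parametric model, the residual $R_\Lambda$ is obtained from $I_\Lambda$ by substituting an estimate for the true parameter.

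## 3 Asymptotic properties

### 3.1 The second moment condition

**Proposition 1.** *If $\mathbf EM_\Delta^2<\infty$, there is $\sigma^2\ge0$ such that $\mathbf EI_{\Lambda_n}^2=\sigma^2|\Lambda_n|+O(L_n^{d-1})$ and*
$$|\Lambda_{1,n}|^{-1/2}\,(I_{\Lambda_{j,n}})_{j\le J}\xrightarrow{d}\mathcal N(0,\sigma^2\,\mathrm{Id}_J). \tag{2}$$
*For the Pearson innovations, the condition $\mathbf EM_\Delta^2<\infty$ always holds.*

Apart from the form of the windows and the constancy of the variance, (2) follows from Dedecker (1998). We give a short direct proof because its steps are used later.

For a cube $B$, let $P_B$ be the Gibbs law in $B$ with empty outside configuration. For $\varphi\subset B$, put $X_B(\varphi)=I_{B\oplus D}(\varphi)$.

**Theorem 2.** *Suppose that $X_B\notin L^2(P_B)$ for some cube $B$. Then, for every $K>0$,*
$$\sup_{b\in\mathbb R}P\big(|I_{\Lambda_n}-b|\le K|\Lambda_n|^{1/2}\big)\longrightarrow0. \tag{3}$$
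*If instead $\mathbf EM_\Delta^2<\infty$ and some $X_B$ is not $P_B$-almost surely constant, then $\sigma^2>0$.*

Under (3), no centering makes $|\Lambda_n|^{-1/2}I_{\Lambda_n}$ tight, even along a subsequence.

**Corollary 3.** *Suppose that the model is locally stable, that $h\ge0$ and that $h\lambda$ is bounded. Then (2) holds if $\mathbf EI_\Delta^2<\infty$, and (3) holds otherwise.*

*In particular, for the inverse innovations of a finite nonnegative pair potential $u$, (2) holds if and only if $\int_{B(0,D)}e^{u(|x|)}dx<\infty$.*

The corollary covers all the $h_p$, as well as the empty space test functions of CL (after enlarging $D$ if necessary).

### 3.2 Stable limits for the inverse residuals

We now consider pairwise interactions.

**[Pair]** We have $V(x|\varphi)=-\log z+\sum_{y\in\varphi}u(|x-y|)$ with $z>0$. The function $u:(0,\infty)\to\mathbb R$ vanishes on $(D,\infty)$, is bounded on $[r,\infty)$ for every $r>0$, is continuous almost everywhere, and tends to $+\infty$ at $0$. Moreover, $\mathbf Ee^{c|\Phi_\Delta|}<\infty$ for all $c>0$.

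The last condition holds whenever the factorial moment densities satisfy $\rho_k\le C^k$. This is true for every $z$ if $u\ge0$, by (1). It is also true for every tempered Gibbs measure of a superstable finite range potential (Ruelle, 1970).

We distinguish two kinds of singularity. In both, $r_0>0$.

**[Log]** As $r\to0$, $u(r)=\kappa\log(r_0/r)+o(1)$, with $\kappa>0$. In this case we set
$$\beta=d/\kappa,\qquad \ell(s)=\beta v_dr_0^d\,e^{-\beta s},\qquad a_n=(\beta v_dr_0^d|\Lambda_n|)^{1/(1+\beta)}.$$

**[Pow]** The function $u$ is $C^1$ near $0$, and $u'(r)\sim-qr_0^qr^{-q-1}$ as $r\to0$, with $q>0$. In this case we set
$$\beta=0,\qquad \ell(s)=\tfrac dq\,v_dr_0^d\,s^{-1-d/q},\qquad a_n=|\Lambda_n|\,\ell(\log|\Lambda_n|).$$

In both cases, let
$$\alpha=1+\beta,\qquad \gamma=\mathbf E\,\lambda(0,\Phi)^{2-\alpha},\qquad m(s)=|\{x\in B(0,D):u(|x|)>s\}|.$$
The centering is $b_{j,n}=0$ under [Log], and $b_{j,n}=m(\log a_n)\,|\Phi_{\Lambda_{j,n}}|$ under [Pow].

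The parameter may be estimated, under the following assumption.

**[Est]** The true local energy is the member $\theta=\theta^\star$ of the family
$$V(x|\varphi;\theta)=\theta_0+\sum_{k=1}^{k_0}\theta_k\sum_{y\in\varphi}u_k(|x-y|),$$
where each $u_k$ vanishes on $(D,\infty)$ and $|u_k|\le C(1+|u|)$. The estimate satisfies $\hat\theta_n-\theta^\star=O_P(|\Lambda_n|^{-1/2})$.

The choice $\hat\theta_n=\theta^\star$ is allowed, so the next result includes the innovations.

**Theorem 4.** *Assume [Pair], [Est], and either [Log] with $\kappa>d$ or [Pow]. Then the inverse residuals satisfy*
$$a_n^{-1}\,(b_{j,n}-R_{\Lambda_{j,n}})_{j\le J}\xrightarrow{d}(S_1,\dots,S_J),$$
*where the $S_j$ are independent and follow the same totally skewed $\alpha$-stable law. Under [Log],*
$$\log\mathbf Ee^{itS_j}=\frac{2^{\alpha-1}\gamma}{J}\int_0^\infty(e^{itw}-1-itw)\frac{dw}{w^{1+\alpha}}.$$
*Under [Pow],*
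$$\log\mathbf Ee^{itS_j}=\frac{\rho}{J}\int_0^\infty\big(e^{itw}-1-itw\mathbf 1_{\{w\le2\}}\big)\frac{dw}{w^{2}}+\frac{it}{J}\,\mathbf E\big[\lambda(0,\Phi)\log\lambda(0,\Phi)\big],$$
*and in particular*
$$(\log|\Lambda_n|)^{d/q}\,\frac{R_{\Lambda_n}}{|\Lambda_n|}\xrightarrow{P}\rho\,v_dr_0^d. \tag{4}$$

**Remark 1.** The innovation has mean zero. Nevertheless, by (4), it is positive and of order $|\Lambda_n|(\log|\Lambda_n|)^{-d/q}$ with probability tending to one. The mean is restored by pairs of points that are too close to be seen in a typical sample.

At the boundary $\kappa=d$ the limit is Gaussian again, with a larger normalization. Its variance depends on neither the activity nor the phase.

**Proposition 5.** *Assume [Pair] and [Log] with $\kappa=d$. Then the inverse innovations satisfy*
$$(|\Lambda_n|\log|\Lambda_n|)^{-1/2}\,I_{\Lambda_n}\xrightarrow{d}\mathcal N(0,v_dr_0^d).$$

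### 3.3 A lower bound for the Pearson innovations

**Proposition 6.** *Assume [Pair], with $u$ continuous and strictly decreasing near $0$. For large $n$, define $\varepsilon_n\to0$ by $u(\varepsilon_n)=4\log|\Lambda_n|$, and suppose that $L_n\varepsilon_n^d\to\infty$. Then the Pearson innovations have $\sigma^2>0$, and there is $c>0$ such that, for large $n$,*
$$\sup_{t\in\mathbb R}\Big|P\big(|\Lambda_n|^{-1/2}I_{\Lambda_n}\le t\big)-P\big(\mathcal N(0,\sigma^2)\le t\big)\Big|\ge c\,\frac{\varepsilon_n^d}{|\log\varepsilon_n|}.$$

Under [Pow], the bound is of order $(\log|\Lambda_n|)^{-d/q}/\log\log|\Lambda_n|$. By taking $u\ge0$ steep enough, one can make $\varepsilon_n$ tend to zero as slowly as desired. So no rate of convergence holds in the generality of Proposition 1.

## 4 The quadrat-type goodness-of-fit test

Let $J\ge2$. Divide $\Lambda_n$ into cubic cells $\Delta_i$ of side $\delta_n\to\delta>0$, indexed by a subset of $\mathbb Z^d$, and fix an integer $\nu\ge1$. The statistic of CL (Section 5.1) is
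$$T_n=\frac{J\sum_{j}(R_{\Lambda_{j,n}}-\bar R_n)^2}{Q_n},\qquad \bar R_n=\frac1J\sum_jR_{\Lambda_{j,n}},\qquad Q_n=\sum_{\|i-k\|_\infty\le\nu}R_{\Delta_i}R_{\Delta_k}.$$
Here $Q_n/|\Lambda_n|$ is their variance estimate, with $\nu=\lceil D^\vee/\delta\rceil$ in their notation. Under their assumptions, $T_n$ converges to $\chi^2(J-1)$, which has variance $2(J-1)$.

Let $p_1>p_2>\cdots$ be the jumps of an $\alpha/2$-stable subordinator on $[0,1]$, divided by their sum. Let $j_1,j_2,\dots$ be independent uniform labels in $\{1,\dots,J\}$, independent of $(p_i)$. Define
$$T_{\alpha,J}=J-1+2\sum_{i<k}\sqrt{p_ip_k}\,\big(J\mathbf 1\{j_i=j_k\}-1\big). \tag{5}$$
The series converges in $L^2$.

**Theorem 7.** *Consider the inverse residuals under the assumptions of Theorem 4. In the case [Pow], assume also that*
$$|\Phi_{\Lambda_{1,n}}|-\rho|\Lambda_{1,n}|=o_P\big(|\Lambda_n|/\log|\Lambda_n|\big). \tag{6}$$
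*Then $T_n\xrightarrow{d}T_{\alpha,J}$, and*
$$\mathbf ET_{\alpha,J}=J-1,\qquad \operatorname{Var}T_{\alpha,J}=\alpha(J-1).$$
*Moreover, if the test is calibrated with $\chi^2(J-1)$ at a nominal level below $1/2$, then*
$$\lim_{J\to\infty}\limsup_{n\to\infty}P(\text{the test rejects})=0.$$

**Remark 2.** Condition (6) holds as soon as $\operatorname{Var}|\Phi_\Lambda|=O(|\Lambda|^{2-\eta})$ on cubes, for some $\eta>0$. The limit law depends only on $\alpha$ and $J$, and (5) gives a way to simulate it. It is a multivariate relative of the self-normalized laws of Logan, Mallows, Rice and Shepp (1973).

## 5 Application to some models

### 5.1 A model for which only the Pearson weight works

For a finite configuration $\varphi$, let
$$H(\varphi)=\sum_{x\in\varphi}\frac{\mathbf 1\{\,|(\varphi\setminus x)\cap B(x,1)|=1\,\}}{\operatorname{dist}(x,\varphi\setminus x)},\qquad V(x|\varphi)=H(\varphi\cup x)-H(\varphi).$$
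This energy is finite, nonnegative and translation invariant, and it has range $2$. Any such energy admits a stationary Gibbs measure with finite intensity (Dereudre, 2019, Section 2). Almost every ergodic component of this measure satisfies [Mod].

**Proposition 8.** *For this model, the $h_p$-innovations satisfy (2) with $\sigma^2>0$ if $p=1/2$. They satisfy (3) for every other $p\in[0,1]$.*

In particular, the central limit theorem can fail for the raw innovations of a stable finite range model.

### 5.2 A locally stable exponential family

Call a triple of points *thin* if one of its three distances is at most $1$ and the other two lie in $[2,4]$. Let $v(x|\varphi)$ be the number of thin triples of $\varphi\cup x$ that contain $x$. Consider $V(x|\varphi)=\theta_0+\theta_1v(x|\varphi)$, with $\theta_1>0$.

**Proposition 9.** *The inverse innovations of this model satisfy (3).*

Since $0\le v(x|\varphi)\le|\varphi_{B(x,4)}|^2$, the model satisfies assumption [Exp] of CL. Section 6.1 of the arXiv version of CL states that [Exp] implies [N2] for the inverse residuals. That statement therefore needs an additional hypothesis. Their general theorems, which assume [N2], are not affected.

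### 5.3 Classical pair potentials

*Diggle–Gratton model without hard core.* Here $e^{-u(r)}=(r/D)^\kappa$ for $r\le D$. Corollary 3, Proposition 5 and Theorem 4 cover the cases $\kappa<d$, $\kappa=d$ and $\kappa>d$ respectively. Every index $\alpha\in(1,2)$ occurs.

*Planar Diggle–Gates–Stibbard model.* Here $e^{-u(r)}=\sin^2(\pi r/2D)$ for $r\le D$. Proposition 5 applies, and the limiting variance is $4D^2/\pi$.

*Truncated planar Lennard-Jones model.* Here $u(r)=\theta_1r^{-12}-\theta_2r^{-6}$ for $r\le D$, with $\theta_1>0$. Every ergodic tempered Gibbs measure satisfies [Pair] and [Pow]. For the rate of the pseudolikelihood estimator required in [Est], see Coeurjolly and Drouilhet (2010). By (4),
$$\frac{R_{\Lambda_n}}{|\Lambda_n|}=\big(\pi\rho\,\theta_1^{1/6}+o_P(1)\big)(\log|\Lambda_n|)^{-1/6}.$$

## 6 Proofs

### 6.1 Preliminaries

Define a measure $P^0$ of mass $\rho$ by $\mathbf E^0F=\mathbf E[\lambda(0,\Phi)F(\Phi\cup0)]$. By (1),
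$$\mathbf E\sum_{y\in\Phi_\Lambda}F(\Phi-y)=|\Lambda|\,\mathbf E^0F.$$

We use the $L^1$ ergodic theorem (Nguyen and Zessin, 1979) in two forms. If $F\in L^1(P)$, the average of $F(\Phi-x)$ over $x\in\Lambda_{j,n}$ converges in $L^1$ to $\mathbf EF$. If $F_n\to F$ in $L^1(P^0)$, then
$$|\Lambda_{j,n}|^{-1}\sum_{y\in\Phi_{\Lambda_{j,n}}}F_n(\Phi-y)\xrightarrow{L^1}\mathbf E^0F. \tag{7}$$
The dependence on $n$ is harmless, since replacing $F_n$ by $F$ costs at most $\mathbf E^0|F_n-F|$ in $L^1$.

Put $\nabla_xF=F(\Phi\cup x)-F(\Phi)$. Whenever the terms are integrable, (1) gives the duality formula used by Torrisi (2017):
$$\mathbf E[I(f)F]=-\mathbf E\int f\,h\lambda\,\nabla_xF\,dx. \tag{8}$$
Applying (1) twice gives, as in Baddeley et al. (2008),
$$\mathbf EW_\Lambda^2=\mathbf E\int_\Lambda h^2\lambda\,dx+\mathbf E\iint_{\Lambda^2}|h(x,\Phi\cup y)\,h(y,\Phi\cup x)|\,\lambda_2(x,y)\,dx\,dy, \tag{9}$$
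where $\lambda_2(x,y)=\lambda(x,\Phi)\lambda(y,\Phi\cup x)=\lambda(y,\Phi)\lambda(x,\Phi\cup y)$.

**Lemma 10.** *Let $Y_n=I(f_n)$ and*
$$\Psi_n(t)=\int f_n\,h\lambda\,(e^{it\nabla_xY_n}-1)\,dx.$$
*Suppose that $\mathbf E|\Psi_n(t)|\le C(1+|t|)$, and that for some real $v$ we have $\Psi_n(t)\to-itv$ in $L^1$ for every $t$. Then $Y_n\xrightarrow{d}\mathcal N(0,v)$.*

*Proof.* Let $\chi_n(t)=\mathbf Ee^{itY_n}$. By (8),
$$\chi_n'(t)=-i\,\mathbf E[e^{itY_n}\Psi_n(t)]=-tv\chi_n(t)+o(1).$$
The error is bounded on compact sets, uniformly in $n$. Integrating the derivative of $e^{vt^2/2}\chi_n(t)$ gives $\chi_n(t)\to e^{-vt^2/2}$. ∎

### 6.2 Proof of Proposition 1

Let
$$G(x)=\nabla_xI_{B(x,D)},\qquad \bar G(x)=M_{B(x,D)}(\Phi)+M_{B(x,D)}(\Phi\cup x).$$
By the finite range property, $|\nabla_xI(f)|\le\|f\|_\infty\bar G(x)$. Moreover, $\nabla_xI(f)=f(x)G(x)$ if $f$ is constant on $B(x,D)$.

By stationarity and (1),
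$$\mathbf E[(|h|\lambda\bar G)(0)]\le\mathbf E[A_\Delta M_{\Delta\oplus D}]+\mathbf E[W_\Delta M_{\Delta\oplus D}]\le C\,\mathbf EM_\Delta^2,$$
where $C$ depends only on $d$ and $D$. Hence (8), with $F=I_\Lambda$, gives
$$\mathbf EI_\Lambda^2\le C|\Lambda|\,\mathbf EM_\Delta^2\qquad\text{for every bounded }\Lambda. \tag{10}$$
It also gives $\mathbf EI_{\Lambda_n}^2=\sigma^2|\Lambda_n|+O(L_n^{d-1})$, with $\sigma^2=-\mathbf E[(h\lambda G)(0)]$.

Take $f_n=|\Lambda_{1,n}|^{-1/2}\sum_jt_j\mathbf 1_{\Lambda_{j,n}}$ in Lemma 10. Then $\mathbf E|\Psi_n(t)|\le C|t|$. The locations within distance $D$ of a quadrat boundary contribute $O(L_n^{-1})$ in $L^1$. At the other locations we use $|e^{iy}-1-iy|\le2|y|\min(1,|y|)$. Dominated convergence yields
$$\Psi_n(t)-it\int f_n^2\,h\lambda G\,dx\xrightarrow{L^1}0.$$
By the ergodic theorem, $\Psi_n(t)\to-it\sigma^2\sum_jt_j^2$ in $L^1$. Lemma 10 and the Cramér–Wold device prove (2).

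For $h=h_{1/2}$, Jensen's inequality gives $\mathbf EA_\Delta^2\le\rho$. In (9) we have $h^2\lambda\le1$. Taking the geometric mean of the two expressions for $\lambda_2$ shows that the second integrand is at most $\sqrt{\lambda(x,\Phi)\lambda(y,\Phi)}$. Thus $\mathbf EW_\Delta^2\le1+\rho$. ∎

### 6.3 Proof of Theorem 2

We condition outside a sparse family of cubes, as Jensen and Künsch (1994) and CL do to bound variances from below.

Let $B_k=B+\tau k$ for $k\in\mathbb Z^d$, with $\tau$ so large that the sets $B_k\oplus2D$ are disjoint. Put $O_k=(B_k\oplus2D)\setminus B_k$. Let $\mathcal K_n$ be the set of $k$ such that $B_k\oplus2D\subset\Lambda_n$, and let $N_n$ be the number of $k\in\mathcal K_n$ such that $\Phi_{O_k}=\emptyset$.

By the ergodic theorem for $\tau\mathbb Z^d$, the ratio $N_n/|\mathcal K_n|$ converges in $L^1$ to $g=P(\Phi_{O_0}=\emptyset\mid\mathcal I)$, where $\mathcal I$ is the invariant $\sigma$-field of this lattice.

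We claim that $g>0$ almost surely. Dropping the term $k=0$ does not change the limit, so $g$ is almost surely a function of $\Phi_{O_0^c}$. By heredity, $P(\Phi_{O_0}=\emptyset\mid\Phi_{O_0^c})>0$ almost surely. Since
$$P(\Phi_{O_0}=\emptyset,\ g=0)=\mathbf E[g\mathbf 1\{g=0\}]=0,$$
the claim follows.

Now condition on the restriction of $\Phi$ to the complement of $\bigcup_{k\in\mathcal K_n}B_k$. The configurations $\Phi_{B_k}$ become independent, and $I_{\Lambda_n}$ is a constant plus the sum of the independent variables $I_{B_k\oplus D}$. If $\Phi_{O_k}=\emptyset$, the $k$-th variable has the law of $X_B$ under $P_B$. Writing $\chi$ for the characteristic function of this law, we obtain
$$|\mathbf Ee^{itI_{\Lambda_n}}|\le\mathbf E\,|\chi(t)|^{N_n}. \tag{11}$$

Let $X'$ be an independent copy of $X_B$. Then $1-|\chi(t)|^2=\mathbf E[1-\cos t(X_B-X')]$, so Fatou's lemma gives
$$\liminf_{t\to0}\,t^{-2}(1-|\chi(t)|^2)\ge\tfrac12\mathbf E(X_B-X')^2.$$
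If $X_B\notin L^2(P_B)$, the right side is infinite. By (11), the characteristic function of $|\Lambda_n|^{-1/2}I_{\Lambda_n}$ then tends to $0$ at every $t\ne0$. The inequality of Esseen (1968),
$$\sup_bP(|Y-b|\le K)\le C\int_{-1}^1|\mathbf Ee^{itY/K}|\,dt,$$
proves (3).

If $X_B$ is only assumed to be nonconstant, the lower limit above is still positive. Then (11) shows that the limit in (2) cannot be degenerate. ∎

### 6.4 Proof of Corollary 3

Each $A_\Lambda$ is bounded. So $I_\Delta$, $W_\Delta$ and $M_\Delta$ are either all in $L^2$ or all outside it. In the first case, Proposition 1 applies.

Suppose that $W_\Delta\notin L^2$, and take a cube $B\supset\Delta\oplus D$. For $\varphi\subset B$, let $w(\varphi)$ be the product of the conditional intensities obtained by inserting the points of $\varphi$ one at a time into the empty configuration. The density of $P_B$ with respect to the unit Poisson law is proportional to $w$.

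Condition on $\Phi$ outside $B\oplus D$. The conditional density of the empty configuration in $B\oplus D$ is at most $e^{|B\oplus D|}$. Insert first $\varphi\subset B$, and then $\eta\subset(B\oplus D)\setminus B$. This shows that the conditional density of $\varphi\cup\eta$ is at most
$$e^{|B\oplus D|}\,w(\varphi)\,(\sup\lambda)^{|\eta|}.$$
Integrating over $\eta$, we find that the law of $\Phi_B$ is at most $C\,P_B$. Hence $W_\Delta\notin L^2(P_B)$. Since $X_B\le C-W_\Delta$, Theorem 2 applies.

For a finite pair potential and $h=h_1$, formula (9) reads
$$\mathbf EW_\Lambda^2=|\Lambda|\,\mathbf E\lambda(0,\Phi)^{-1}+\iint_{\Lambda^2}e^{u(|x-y|)}\,dx\,dy.$$
If $\int_{B(0,D)}e^{u(|x|)}dx=\infty$, the last term is infinite for a large cube $\Lambda$, and so $W_\Delta\notin L^2$. Otherwise the last term is finite. When $u\ge0$ we also have $\rho_k\le z^k$, and expanding the product gives
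$$\mathbf E\prod_{y\in\Phi}e^{u(|y|)}\le\exp\Big(z\int(e^{u(|y|)}-1)\,dy\Big)<\infty .$$
So the first term is finite too. ∎

### 6.5 Proofs of Propositions 8 and 9

*Proposition 8.* Take $B=\Delta$ and $\varphi=\{x,y\}\subset B$ with $r=|x-y|\le1/2$. Then $H(\varphi)=2/r$, so $W_{B\oplus D}(\varphi)=2e^{2p/r}$.

Since $H\ge0$, we have $\lambda(x',\varphi)\le e^{2/r}$ for every $x'$. Equality holds for $x'\in B(x,1/2)$, because each of the three points then has two neighbours. Thus $A_{B\oplus D}(\varphi)$ lies between two positive multiples of $e^{2(1-p)/r}$.

Suppose that $p\ne1/2$ and put $\bar p=\max(p,1-p)$. For small $r$ we get $|X_B(\varphi)|\ge c\,e^{2\bar p/r}$. The density of $P_B$ at $\varphi$ is proportional to $e^{-2/r}$, and $e^{(4\bar p-2)/r}r^{d-1}$ is not integrable at $0$. So $X_B\notin L^2(P_B)$, and Theorem 2 gives (3).

If $p=1/2$, Proposition 1 applies. Since $\lambda(\cdot,\{x\})\le1=\lambda(\cdot,\emptyset)$, we have $X_B(\{x\})\le X_B(\emptyset)-1$. Hence $\sigma^2>0$. ∎

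*Proposition 9.* Let $B$ contain two balls of radius $1/2$ whose centres are at distance $3$. Consider the configurations with $k$ points in the first ball, one point in the second, and no other point. Each has exactly $\binom k2$ thin triples.

The $P_B$-probability of these configurations is $c_1c_2^k\,e^{-\theta_1\binom k2}/k!$, for some $c_1,c_2>0$. The point in the second ball has inverse weight $e^{\theta_0+\theta_1\binom k2}$. The compensator is constant, and
$$\sum_k\frac{c_2^k\,e^{\theta_1\binom k2}}{k!}=\infty.$$
Therefore $X_B\notin L^2(P_B)$, and Theorem 2 applies. ∎

### 6.6 The high level sets of the local energy

In this subsection we assume [Pair], and either [Log] with $\kappa\ge d$ or [Pow].

For $x\notin\Phi$, write $V(x)=V(x|\Phi)$. For $y\in\Phi$, write $V_y(x)=V(x|\Phi\setminus y)$, and call $V_y=V_y(y)$ the energy of $y$. Let $\mathcal C_y$ be the intersection of $B(y,D)$ with the Voronoi cell of $y$, and let
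$$\Gamma_y(s)=\{x\in\mathcal C_y: V(x)>s\}=\{x\in\mathcal C_y:u(|x-y|)+V_y(x)>s\}.$$
For $s>-\log z$, the sets $\Gamma_y(s)$ partition $\{V>s\}$, up to a null set.

Under [Log], the function $u(r)-\kappa\log^+(1/r)$ is bounded. Under [Pow], we have $cr^{-q}-C\le u(r)\le Cr^{-q}+C$. In both cases there is $C_1\ge1$, with $C_1=1$ under [Log], such that
$$u(r')\le C_1u(r)+C\qquad\text{whenever } r'\ge r/2. \tag{12}$$

We now work under $P^0$. If $x\in\mathcal C_0$ and $y\in\Phi\setminus0$, then $|x-y|\ge|y|/2$. Let $r_1=\operatorname{dist}(0,\Phi\setminus0)$ and
$$Z=C_1V_0^++C_2|\Phi_{B(0,2D)}|.$$
Since $u$ is bounded below, (12) shows that, for $C_2$ large enough,
$$Z\ge1,\qquad u(r_1)\le Z,\qquad \sup_{x\in\mathcal C_0}|V_0(x)|\le Z. \tag{13}$$
We also have $\lambda(0,\Phi)\le C^{1+|\Phi_{B(0,D)}|}$. Therefore, for every $c>0$ and every bounded set $B$,
$$\mathbf E^0e^{V_0^++c|\Phi_B|}\le e^c\,\mathbf E\big[\max(1,\lambda(0,\Phi))\,e^{c|\Phi_B|}\big]<\infty. \tag{14}$$
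Finally, $V_0(\cdot)$ is continuous at $0$, $P^0$-almost everywhere, because $u$ is continuous almost everywhere.

Put $s_n=\log a_n$. By the choice of $a_n$,
$$|\Lambda_n|\,\ell(s_n)/a_n\to1,\qquad \ell(s_n+c)/\ell(s_n)\to e^{-\beta c}\quad(c\in\mathbb R).$$
Define
$$k(c)=\begin{cases}\gamma e^{-\beta c}/\beta&\text{under [Log]},\\ \mathbf E^0V_0-\rho c&\text{under [Pow]}.\end{cases}$$
In both cases, $k'(c)=-\gamma e^{-\beta c}$.

Fix $\varepsilon>0$ and $D'\ge D$. We call a location $x\in\Lambda_n\setminus\Phi$, with nearest point $y\in\Phi$, *regular* if the following conditions hold.

- The points $x$ and $y$ lie in the same quadrat.
- We have $|x-y|\le\varepsilon$ and $|V_y(x)-V_y|\le\varepsilon$.
- Every $y'\in\Phi_{B(x,D')}$ satisfies $V_{y'}\le s_n/2$, and also $V_{y'}+u(|x-y'|)\le s_n/2$ if $y'\ne y$.

After the insertion of a regular $x$, the energies of $x$ and $y$ differ by at most $\varepsilon$. All the other points of $B(x,D')$ still have energy at most $s_n/2$.

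**Lemma 11.**

*(a) For all large $s$,*
$$\mathbf E\big[(1+|\Phi_{B(0,\sqrt d)}|)\,\mathbf 1\{s<V(0)\le s+1\}\big]\le C\ell(s).$$

*(b) Let $K_{j,n}(c)=|\{x\in\Lambda_{j,n}:V(x)>s_n+c\}|$. Then*
$$a_n^{-1}(K_{j,n}(c)-b_{j,n})\xrightarrow{L^1} k(c)/J.$$

*(c) For $c<c'$, the irregular locations $x\in\Lambda_n$ with $V(x)-s_n\in(c,c']$ have expected volume $o(a_n)$.*

*Proof. First step: pointwise asymptotics.* By (13), $\Gamma_0(s)\subset\{x:u(|x|)>s-Z\}$, and this set shrinks to the origin as $s\to\infty$. Fix $\eta>0$. By the continuity of $V_0(\cdot)$, we have for $P^0$-almost every configuration and all large $s$
$$m(s-V_0+\eta)\le|\Gamma_0(s)|\le m(s-V_0-\eta).$$

Under [Log], $m(s)\sim\ell(s)/\beta$. Under [Pow], $u$ is strictly decreasing near $0$, so $m(s)=v_d\,(u^{-1}(s))^d$ for large $s$. This gives $m(s)\sim v_dr_0^ds^{-d/q}$ and $m'(s)\sim-\ell(s)$. Hence, as $s\to\infty$,
$$\frac{|\Gamma_0(s+c)|}{\ell(s)}\to\frac{e^{\beta(V_0-c)}}{\beta}\ \text{ under [Log]},\qquad \frac{|\Gamma_0(s+c)|-m(s)}{\ell(s)}\to V_0-c\ \text{ under [Pow]}. \tag{15}$$

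*Second step: domination.* Under [Log], $m(s)\le Ce^{-\beta s}$ for all real $s$. Therefore
$$|\Gamma_0(s)|\le m(s-Z)\le C\ell(s)e^{\beta Z}.$$

Under [Pow], let $s$ exceed a large constant, and suppose first that $Z\le s/(2C_1)$. A location $x$ outside the Voronoi cell of $0$ satisfies $|x|\ge r_1/2$. By (12) and (13), it follows that $u(|x|)\le C_1Z+C\le s$. Thus $\{x:u(|x|)>s\}\subset\mathcal C_0$, and (13) gives
$$m(s+Z)\le|\Gamma_0(s)|\le m(s-Z).$$
As $Z\le s/2$, we obtain $\big||\Gamma_0(s)|-m(s)\big|\le C\ell(s)Z$.

If instead $Z>s/(2C_1)$, the same difference is at most $|B(0,D)|\le C\ell(s)Z^{1+d/q}$.

So the ratios in (15) are dominated by $CY$, where $Y=e^{\beta Z}$ under [Log] and $Y=Z^{1+d/q}$ under [Pow]. By (14), and since $\beta\le1$, we have $\mathbf E^0[Y(1+|\Phi_B|)]<\infty$ for every bounded $B$. Therefore (15) holds in $L^1(P^0)$. For fixed $c<c'$ and large $s$, we also get
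$$|\Gamma_0(s+c)\setminus\Gamma_0(s+c')|\le C\ell(s)Y. \tag{16}$$

*Third step: conclusion.* By stationarity and the partition of $\{V>s\}$, the left side of (a) equals
$$\mathbf E^0\int_{\Gamma_0(s)\setminus\Gamma_0(s+1)}(1+|\Phi_{B(x,\sqrt d)}|)\,dx.$$
Thus (16) proves (a).

Consider the points $y$ within distance $D$ of a quadrat boundary. Since $m(s)\le Cs\ell(s)$ for large $s$ and $s_n=O(\log L_n)$, their sets $\Gamma_y(s_n+c)$ have total expected volume
$$O\big(L_n^{d-1}s_n\ell(s_n)\big)=o(a_n).$$
In (b) we may therefore replace $K_{j,n}(c)$ by $\sum_{y\in\Phi_{\Lambda_{j,n}}}|\Gamma_y(s_n+c)|$. Then (7), (15) and the identity $\mathbf E^0e^{\beta V_0}=\gamma$ prove (b).

The same boundary estimate deals with the first condition for regularity. For $P^0$-almost every configuration, the other two conditions hold on all of $\Gamma_0(s_n+c)$ once $n$ is large, because this set shrinks to the origin. By (16) and dominated convergence, the part of $\Gamma_0(s_n+c)\setminus\Gamma_0(s_n+c')$ where they fail has $P^0$-mean volume $o(\ell(s_n))$. Summing over the points proves (c). ∎

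### 6.7 Proof of Theorem 4

*First step: the large energies form a doubled Poisson process.* Let $j(x)$ be the index of the quadrat containing $x$, and define
$$\xi_n=\sum_{y\in\Phi_{\Lambda_n}}\delta_{(j(y),\,V_y-s_n)}.$$
We show that $\xi_n\xrightarrow{d}2\Pi$, where $\Pi=\sum_i\delta_{(j_i,c_i)}$ is a Poisson process on $\{1,\dots,J\}\times\mathbb R$ with intensity $\frac{\gamma}{2J}e^{-\alpha c}\,dc$ on each line.

Let $g$ be continuous with compact support. Lemma 11(b) and approximation by step functions give
$$a_n^{-1}\int_{\Lambda_n}g(j(x),V(x)-s_n)\,dx\xrightarrow{L^1}\frac\gamma J\sum_j\int g(j,c)\,e^{-\beta c}\,dc. \tag{17}$$

Let $\psi\ge0$ be continuous with compact support. Put $\psi_n(x)=\psi(j(x),V(x)-s_n)$ and $\mathcal L_n(t)=\mathbf Ee^{-t\xi_n(\psi)}$ for $0\le t\le1$. By (1),
$$-\mathcal L_n'(t)=a_n^{-1}\,\mathbf E\int_{\Lambda_n}\psi_n(x)\,e^{-(V(x)-s_n)}\exp\big(-t\,\xi_n(\psi)(\Phi\cup x)\big)\,dx. \tag{18}$$

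If $x$ is regular and $n$ is large, then $\xi_n(\psi)(\Phi\cup x)$ differs from $\xi_n(\psi)(\Phi)+2\psi_n(x)$ by at most $\omega_\psi(\varepsilon)$, where $\omega_\psi$ is the modulus of continuity of $\psi$. Both quantities are nonnegative for every $x$, so both exponentials are at most $1$. By Lemma 11(c) and (17), substituting the second quantity for the first in (18) costs at most $C\omega_\psi(\varepsilon)+o(1)$.

Since $\varepsilon$ is arbitrary, (17) yields
$$-\mathcal L_n'(t)=\mathcal L_n(t)\,\frac\gamma J\sum_j\int\psi(j,c)\,e^{-2t\psi(j,c)}e^{-\alpha c}\,dc+o(1).$$
The error is bounded uniformly in $t$ and $n$. Solving this linear equation, we get
$$\mathcal L_n(1)\to\exp\Big(-\frac{\gamma}{2J}\sum_j\int(1-e^{-2\psi(j,c)})\,e^{-\alpha c}\,dc\Big).$$
This is the Laplace functional of $2\Pi$.

No mass escapes to $+\infty$. Indeed, (1) and Lemma 11(a) give, for $c'\ge0$,
$$\mathbf E\,\xi_n\big(\{1,\dots,J\}\times(c',\infty)\big)\le C|\Lambda_n|\sum_{i\ge0}e^{-(s_n+c'+i)}\ell(s_n)\le Ce^{-c'}. \tag{19}$$

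*Second step: the small energies.* Let $I^{\le}$ be the innovation with test function $e^V\mathbf 1\{V\le s\}$, where $s=s_n+c$. For this test function, $A_\Delta\le1$. The Cauchy–Schwarz inequality, (1) and Lemma 11(a) give
$$\mathbf EW_\Delta^2\le\mathbf E\Big[|\Phi_\Delta|\sum_{y\in\Phi_\Delta}e^{2V_y}\mathbf 1_{\{V_y\le s\}}\Big]\le\mathbf E\Big[(1+|\Phi_{B(0,\sqrt d)}|)\,e^{V(0)}\mathbf 1_{\{V(0)\le s\}}\Big]\le Ce^s\ell(s).$$
The last inequality follows by summing over unit intervals of values of $V(0)$, and it uses $\beta<1$.

By (10), for $n$ large and every bounded $\Lambda$,
$$a_n^{-2}\,\mathbf E(I_\Lambda^{\le})^2\le Ce^{(1-\beta)c}\,\frac{|\Lambda|}{|\Lambda_n|}, \tag{20}$$
where $C$ does not depend on $c$.

*Third step: the innovations.* For the inverse weight, $h\lambda=1$. Hence
$$\frac{b_{j,n}-I_{\Lambda_{j,n}}}{a_n}=\sum_{y\in\Phi_{\Lambda_{j,n}}}e^{V_y-s_n}\mathbf 1_{\{V_y>s_n+c\}}-\frac{K_{j,n}(c)-b_{j,n}}{a_n}-\frac{I^{\le}_{\Lambda_{j,n}}}{a_n}.$$
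Put $w_i=2e^{c_i}$. By the first step, (19) and Lemma 11(b), the first two terms converge in law, jointly in $j$, to
$$S_j(c)=\sum_{i:\,j_i=j,\ c_i>c}w_i-\frac{k(c)}{J}. \tag{21}$$

For each $j$, the $w_i$ with $j_i=j$ form a Poisson process with intensity $J^{-1}2^{\alpha-1}\gamma\,w^{-1-\alpha}dw$. These processes are independent. The sum of the $w_i$ with $j_i=j$ and $c<c_i\le c'$ has mean $(k(c)-k(c'))/J$.

Thus (21) is a compensated Poisson sum, up to a constant. As $\alpha<2$, it converges when $c\to-\infty$. Under [Log] we have $k(+\infty)=0$, and under [Pow] we have $k(0)=-\mathbf E[\lambda\log\lambda]$. This gives the stated characteristic functions. By (20), the last term of the decomposition is negligible when $n\to\infty$ and then $c\to-\infty$. The convergence is proved for the innovations.

*Fourth step: the estimated parameter.* Since $u$ is bounded below, [Est] gives
$$\big|V(y|\Phi\setminus y;\hat\theta_n)-V_y\big|\le C|\hat\theta_n-\theta^\star|\,\big(V_y^++|\Phi_{B(y,D)}|\big).$$
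By (14) and a union bound, the maximum of the last factor over $y\in\Phi_{\Lambda_n}$ is $O_P(\log|\Lambda_n|)$. Moreover, $\mathbf E\sum_{y\in\Phi_{\Lambda_n}}e^{V_y}=|\Lambda_n|$. Therefore
$$\sum_{y\in\Phi_{\Lambda_n}}\big|e^{V(y|\Phi\setminus y;\hat\theta_n)}-e^{V_y}\big|=O_P\big(|\Lambda_n|^{1/2}\log|\Lambda_n|\big)=o_P(a_n). \tag{22}$$
The compensator of the inverse residual is the volume, whatever the parameter. So the residuals have the same limit as the innovations.

Finally, (4) follows from the case $J=1$. Indeed, $|\Phi_{\Lambda_n}|/|\Lambda_n|\to\rho$, $m(s_n)\sim v_dr_0^d(\log|\Lambda_n|)^{-d/q}$ and $a_n=o(|\Lambda_n|m(s_n))$. ∎

### 6.8 Proof of Theorem 7

*First step: the variance estimate.* For a vector $\mathbf x$ indexed by the cells, let $\mathcal Q(\mathbf x)=\sum_{\|i-k\|_\infty\le\nu}x_ix_k$. Fix $c$ and write $-R_{\Delta_i}/a_n=x_i+e_i$, where
$$x_i=\sum_{y\in\Phi_{\Delta_i}}e^{V_y-s_n}\mathbf 1_{\{V_y>s_n+c\}}.$$

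The error $a_ne_i$ has three parts: $-I^{\le}_{\Delta_i}$, a volume term bounded by $|\Delta_i|$, and the effect of estimation. By (20), (22) and $|\Lambda_n|=o(a_n^2)$, the Euclidean norm $\|\mathbf e\|$ tends to $0$ in probability when $n\to\infty$ and then $c\to-\infty$. Moreover, since $x_i\ge 0$,
$$|\mathcal Q(\mathbf x+\mathbf e)-\mathcal Q(\mathbf x)|\le(2\nu+1)^d\,\|\mathbf e\|\,(2\|\mathbf x\|+\|\mathbf e\|),\qquad\|\mathbf x\|^2\le\mathcal Q(\mathbf x). \tag{23}$$

In the definition of regularity, take $\varepsilon<\min(1,\delta/2)$ and $D'>2(\nu+1)\delta\sqrt d$. Let $c'>\max(c,0)$. By (1) and Lemma 11(c), the expected number of points $y\in\Phi_{\Lambda_n}$ that satisfy $V_y-s_n\in(c,c']$ and are irregular for $\Phi\setminus y$ tends to $0$. By (19) and the convergence of $\xi_n$, the probability that some $V_y-s_n$ lies in $[c-\varepsilon,c+\varepsilon]\cup(c',\infty)$ has upper limit $O(\varepsilon+e^{-c'})$.

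Outside these events, each point counted in $\mathbf x$ has exactly one other counted point within distance $D'$. This partner lies in the same cell or in an adjacent one, and the two energies differ by at most $\varepsilon$. Letting $\varepsilon\to0$ and $c'\to\infty$, we obtain
$$\mathcal Q(\mathbf x)=2\sum_{y\in\Phi_{\Lambda_n}}e^{2(V_y-s_n)}\mathbf 1_{\{V_y>s_n+c\}}+o_P(1)\xrightarrow{d}\sum_{i:\,c_i>c}w_i^2,$$
jointly with (21).

The full sum $\sum_iw_i^2$ is almost surely finite and positive. By (23), $Q_n/a_n^2\xrightarrow{d}\sum_iw_i^2$, jointly with the convergence in Theorem 4.

*Second step: the limit of $T_n$.* Under [Pow], $m(s_n)/a_n=O(\log|\Lambda_n|/|\Lambda_n|)$. So (6) and stationarity give $b_{j,n}-b_{1,n}=o_P(a_n)$. In both cases, the centering therefore disappears from $R_{\Lambda_{j,n}}-\bar R_n$, and
$$T_n\xrightarrow{d}J\sum_{j}\Big(\sum_i\sqrt{p_i}\,\big(\mathbf 1\{j_i=j\}-J^{-1}\big)\Big)^2,\qquad p_i=\frac{w_i^2}{\sum_kw_k^2}.$$
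Here the $w_i$ are listed in decreasing order. The $w_i^2$ are the jumps of an $\alpha/2$-stable subordinator, and the labels $j_i$ are independent and uniform. Expanding the square gives (5).

*Third step: properties of the limit.* The variables $J\mathbf 1\{j_i=j_k\}-1$, for $i<k$, are centered and orthogonal, with variance $J-1$. Hence $\mathbf ET_{\alpha,J}=J-1$ and
$$\operatorname{Var}T_{\alpha,J}=4(J-1)\,\mathbf E\sum_{i<k}p_ip_k=2(J-1)\Big(1-\mathbf E\sum_ip_i^2\Big).$$
A size-biased pick from $(p_i)$ has the law $\mathrm{Beta}(1-\alpha/2,\alpha/2)$ (Pitman and Yor, 1997). So $\mathbf E\sum_ip_i^2=1-\alpha/2$, and the variance is $\alpha(J-1)$.

Now fix an integer $N$. With probability at least $1-N^2/J$, the labels $j_1,\dots,j_N$ are distinct. The terms of (5) with $k\le N$ then have a sum of absolute value at most $N$. The sum of the other terms has variance at most $4J\,\mathbf E\sum_{k>N}p_k$.

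Letting $J\to\infty$ and then $N\to\infty$ shows that $J^{-1/2}(T_{\alpha,J}-J+1)\to0$ in probability. At a nominal level below $1/2$, the critical value of $\chi^2(J-1)$ exceeds $J-1$ by at least a positive multiple of $\sqrt J$ when $J$ is large. This proves the last assertion. ∎

### 6.9 Proof of Proposition 5

Let $b=(|\Lambda_n|\log|\Lambda_n|)^{1/2}$, so that $|\Lambda_n|b^{-2}\log b\to1/2$. We apply Lemma 10 with $f_n=b^{-1}\mathbf 1_{\Lambda_n}$. For $x\in\Lambda_n$,
$$-\nabla_xI_{\Lambda_n}=e^{V(x)}+\sum_{y\in\Phi_{\Lambda_n}}e^{V_y}\big(e^{u(|x-y|)}-1\big).$$

Define $G_1(x)=(e^{V_y(x)}+e^{V_y})\,e^{u(|x-y|)}$ if $x\in\mathcal C_y$, and $G_1(x)=0$ if $x$ lies in no $\mathcal C_y$. Define also
$$G_2(x)=z^{-1}+\sum_{y\in\Phi_{B(x,D)}}e^{V_y}\big(1+e^{u(|x-y|)}\mathbf 1_{\{x\notin\mathcal C_y\}}\big).$$
Then $|\nabla_xI_{\Lambda_n}|\le G_1(x)+G_2(x)$. If $B(x,D)\subset\Lambda_n$, then also $|\nabla_xI_{\Lambda_n}+G_1(x)|\le G_2(x)$.

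Since $e^{u(r)}\le Cr^{-d}$ on $(0,D]$, we have for all $a>0$ and $b\ge2$
$$\int_{B(0,D)}\min(ae^{u(|x|)},b)\,dx\le Ca\big(1+\log^+(b/a)\big)\le C(1+a)\log b. \tag{24}$$

We first bound the contribution of $G_2$. The function $\min(\cdot,b)$ is subadditive and $\mathbf E^0e^{V_0}=1$. Hence
$$\mathbf E\min(G_2(0),b)\le C+\mathbf E^0\int_{B(0,D)\setminus\mathcal C_0}\min\big(e^{V_0+u(|x|)},b\big)\,dx=o(\log b).$$
The last step is dominated convergence. The integral stays bounded as $b\to\infty$ for each configuration, and (24) provides the domination.

By (13), (14) and (24), we also have $\mathbf E\min(G_1(0),b)=O(\log b)$. Thus $\mathbf E|\Psi_n(t)|\le C(1+|t|)$, and boundary layers of fixed width contribute $o(1)$. It follows that, up to an error tending to $0$ in $L^1$,
$$\Psi_n(t)=\frac{\log b}{b^2}\sum_{y\in\Phi_{\Lambda_n}}F_n(\Phi-y),\qquad F_n=\frac b{\log b}\int_{\mathcal C_0}\big(e^{-itG_1(x)/b}-1\big)\,dx.$$

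By (13) and (24), $|F_n|\le C(1+|t|)e^Z$, which is $P^0$-integrable. For $P^0$-almost every configuration, $G_1(x)\sim2e^{V_0}(r_0/|x|)^d$ as $x\to0$, and $G_1$ is bounded on the part of $\mathcal C_0$ outside any neighbourhood of $0$. Within $\mathcal C_0$ we therefore have
$$\int_{\{G_1\le b\}}G_1\,dx\sim2e^{V_0}v_dr_0^d\log b,\qquad b^{-1}\int_{\{G_1\le b\}}G_1^2\,dx+b\,|\{G_1>b\}|=O(1).$$
So $F_n\to-2it\,v_dr_0^d\,e^{V_0}$ in $L^1(P^0)$. By (7), $\Psi_n(t)\to-it\,v_dr_0^d$ in $L^1$, and Lemma 10 applies. ∎

### 6.10 Proof of Proposition 6

We show that a part of order $\varepsilon_n^d$ of the variance comes from an event of negligible probability.

Write $\Lambda=\Lambda_n$, $\varepsilon=\varepsilon_n$ and $h=\lambda^{-1/2}$. Let
$$\tilde h(x,\varphi)=h(x,\varphi)\,\mathbf 1\{\operatorname{dist}(x,\varphi)\le\varepsilon\},\qquad \tilde W=\sum_{x\in\Phi_\Lambda}\tilde h(x,\Phi\setminus x).$$
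We always have $\lambda(x,\varphi)\le C^{1+|\varphi_{B(x,D)}|}$. If $\operatorname{dist}(x,\varphi)\le\varepsilon$, this bound holds with the extra factor $|\Lambda|^{-4}$. By (1), it follows that $P(\tilde W>0)=O(|\Lambda|^{-3})$.

With $\mathcal C_0$ defined as in Section 6.6, dominated convergence gives
$$\pi_n:=P(\operatorname{dist}(0,\Phi)\le\varepsilon)=\mathbf E^0|\mathcal C_0\cap B(0,\varepsilon)|\sim\rho v_d\varepsilon^d.$$

For $x\in\Lambda$ we have $I_\Lambda(\Phi\cup x)\le A_\Lambda(\Phi\cup x)-h(x,\Phi)$. Hence, by (1) and the bounds on $\lambda$,
$$-\mathbf E[\tilde WI_\Lambda]\ge|\Lambda|\pi_n-\mathbf E\int_\Lambda\tilde h\lambda\,A_\Lambda(\Phi\cup x)\,dx=|\Lambda|\pi_n-O(1).$$

Next apply (9) to $\tilde h$. The first term equals $|\Lambda|\pi_n$. The second integrand is at most $\sqrt{\lambda(x,\Phi)\lambda(y,\Phi)}$, and it vanishes unless $|x-y|\le\varepsilon$ or $\operatorname{dist}(x,\Phi)\le\varepsilon$. Therefore
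$$\mathbf E\tilde W^2\le|\Lambda|\pi_n+\rho v_d\varepsilon^d|\Lambda|+O(1).$$

Put $Y_n=|\Lambda|^{-1/2}I_\Lambda$. The Cauchy–Schwarz inequality gives, for some $c>0$ and large $n$,
$$\mathbf E\big[Y_n^2\,\mathbf 1\{\tilde W>0\}\big]\ge\frac{(\mathbf E[\tilde WI_\Lambda])^2}{|\Lambda|\,\mathbf E\tilde W^2}\ge3c\,\varepsilon^d.$$

By Proposition 1, $\mathbf EY_n^2=\sigma^2+O(L_n^{-1})=\sigma^2+o(\varepsilon^d)$. In particular, $\sigma^2>0$.

Let $\tau_n=K|\log\varepsilon|$, where $K$ is a constant. For large $n$,
$$\mathbf E\min(Y_n^2,\tau_n)\le\mathbf EY_n^2-3c\,\varepsilon^d+\tau_nP(\tilde W>0)\le\sigma^2-2c\,\varepsilon^d.$$
If $Y\sim\mathcal N(0,\sigma^2)$ and $K$ is large enough, then $\mathbf E\min(Y^2,\tau_n)\ge\sigma^2-c\,\varepsilon^d$ for large $n$. Consequently,
$$c\,\varepsilon^d\le\int_0^{\tau_n}\big|P(Y^2>t)-P(Y_n^2>t)\big|\,dt\le2\tau_n\sup_t\big|P(Y_n\le t)-P(Y\le t)\big|.$$
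This is the stated bound. ∎
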